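# A short proof of the LEAPS weight theorem via a reservoir state

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem behind the discrete sampler LEAPS (Holderrieth et al., 2025). The theorem identifies the importance weights of a continuous-time Markov chain (CTMC) with a Radon–Nikodym derivative between a backward and a forward path measure. We add one state, a *reservoir*, which absorbs surplus probability and supplies missing probability. The marginals of the enlarged chain are then known exactly, so Bayes' rule reverses it. Computing the law of the paths that avoid the reservoir in both directions of time gives the theorem, and shows that the weight is a ratio of two survival probabilities. The proof needs no path densities, no limit of discretized likelihood ratios, and no evolution equation for weighted expectations.

## 1. Introduction

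Many samplers move walkers along a prescribed family of distributions that ends at a target known up to normalization. The walkers rarely follow this family exactly, and importance weights correct the mismatch (Jarzynski, 1997; Neal, 2001; Vaikuntanathan & Jarzynski, 2008).

For CTMCs, Holderrieth et al. (2025, Theorem 5.2) make three claims about their *proactive* weights. The weights are a Radon–Nikodym derivative on path space. They give a valid importance sampling (IS) scheme. They have zero variance at all times exactly when the walkers follow the prescribed family. The existing proofs we know of either compute a likelihood ratio of trajectories and cancel its jump terms, or transform an evolution equation for weighted expectations (see Section 5).

When the walkers do follow the prescribed family, the theorem is just Bayes' rule. We show that one extra state reduces the general case to this one. Our **main contributions** are:

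- We prove all three claims from the definition of a CTMC, for arbitrary rates, including rates that vanish.
- We realize the forward and the backward process within a single Markov chain, which explains the exponential form of the weights.

## 2. Setup and Assumptions

Let $S$ be a **finite state space**. For $0\le t\le 1$, let
$$
\rho_t(x)=e^{F_t-U_t(x)},\qquad F_t=-\log\sum_{y\in S}e^{-U_t(y)},
$$
where the **potential** $U_t(x)\in\mathbb R$ is continuously differentiable in $t$. We call $F_t$ the **free energy**.

A **rate matrix** has entries $Q_s(y,x)\ge0$ for jumps from $x$ to $y\ne x$, and its diagonal makes every column sum to zero. We therefore specify only off-diagonal entries. Rates are assumed continuous in time, as in Appendix A of Holderrieth et al. (2025). Our Appendix E weakens this to integrability.

A **CTMC** with rates $Q$ is a Markov process with càdlàg paths that satisfies, uniformly in $s$,
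$$
\mathbb P[X_{s+h}=y\mid X_s=x]=\mathbf 1_{x=y}+hQ_s(y,x)+o(h)\tag{1}
$$
whenever the conditioning event has positive probability. Fix $t\in[0,1]$. We write $\overrightarrow{\mathbb P}^{\mu,Q}$ for the law of $\mathbf X=(X_s)_{0\le s\le t}$ when $X_0\sim\mu$. A **reverse-time CTMC** satisfies (1) with $X_{s-h}$ in place of $X_{s+h}$. We write $\overleftarrow{\mathbb P}^{\nu,Q}$ for its law when $X_t\sim\nu$. We recall why these laws are well defined. Both arguments apply in either direction of time.

**Uniqueness.** By (1), the marginals obey $q_{s+h}=q_s+hQ_sq_s+o(h)$ uniformly in $s$. They thus solve the **Kolmogorov forward equation (KFE)** $\partial_sq_s=Q_sq_s$, a linear ODE with one solution for each initial value. The same holds after conditioning on an earlier state. Hence the rates determine the transition probabilities and, with the initial distribution, the path law.

**Existence.** Give each ordered pair $x\ne y$ an independent **Poisson clock** of intensity $Q_s(y,x)$. A walker at $x$ moves to $y$ when that clock rings. Almost surely there are finitely many rings, all at distinct times. Independent increments make the walker Markov. It satisfies (1) because two rings in an interval of length $h$ have probability $O(h^2)$.

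## 3. Reversing and Killing CTMCs

We use two classical facts, proved in Appendices A and B. The first says that a chain can be reversed once its true marginals are known.

**Lemma 3.1 (Reversal).** *If a CTMC with rates $R$ has strictly positive marginals $\pi_s$, then $\overrightarrow{\mathbb P}^{\pi_0,R}=\overleftarrow{\mathbb P}^{\pi_t,R'}$, where*
$$
R'_s(y,x)=R_s(x,y)\frac{\pi_s(y)}{\pi_s(x)}\qquad(y\ne x).
$$

The second describes the paths that avoid an extra state $*\notin S$.

**Lemma 3.2 (Survival).** *Let $\mathbf Y$ be a CTMC on $S\cup\{*\}$ with rates $Q$ between states of $S$, rate $k_s(x)$ from $x$ to $*$, and any rates out of $*$. Suppose $\mathbb P[Y_0=x]=\frac12\mu(x)$ for $x\in S$, where $\mu$ is a distribution on $S$. Then, for every measurable set $B$ of $S$-valued paths on $[0,t]$,*
$$
\mathbb P[\mathbf Y\in B]=\frac12\int_B e^{-\int_0^tk_s(X_s)\,\mathrm ds}\,\mathrm d\overrightarrow{\mathbb P}^{\mu,Q}.
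$$
*The same holds for a reverse-time CTMC, with $Y_t$ and $\overleftarrow{\mathbb P}$ in place of $Y_0$ and $\overrightarrow{\mathbb P}$.*

## 4. Proactive IS via a Reservoir

Let $Q$ be any rate matrix on $S$. The **proactive log-weights** and **backward rates** of Holderrieth et al. (2025) are
$$
A_t=\int_0^t\mathcal K_s\rho_s(X_s)\,\mathrm ds,\qquad
\mathcal K_s\rho_s(x)=-\partial_sU_s(x)-\sum_{y\in S}Q_s(x,y)\frac{\rho_s(y)}{\rho_s(x)},
$$
$$
\bar Q_s(y,x)=Q_s(x,y)\frac{\rho_s(y)}{\rho_s(x)}\qquad(y\ne x).
$$
Define the **residual** $g_s=\mathcal K_s\rho_s+\partial_sF_s$. Since $\partial_s\log\rho_s=\partial_sF_s-\partial_sU_s$, these definitions say that
$$
\partial_s\rho_s=Q_s\rho_s+g_s\rho_s,\qquad A_t+F_t-F_0=\int_0^tg_s(X_s)\,\mathrm ds,\tag{2}
$$
where $g_s\rho_s$ is the pointwise product. Write $g=g^+-g^-$ with $g^\pm=\max(\pm g,0)$.

**The reservoir.** We first give the intuition. Lemma 3.1 does not produce $\bar Q$ from $Q$, because $\rho_s$ need not be the true marginal. By (2), the jumps deliver too much probability where $g_s<0$ and too little where $g_s>0$. We repair this by sending the surplus to a reservoir $*$ and drawing the deficit from it. When time is reversed, arrivals from the reservoir become departures to it, so $g^+$ and $g^-$ should change places.

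Formally, define a distribution on $S\cup\{*\}$ by
$$
\pi_s(x)=\tfrac12\rho_s(x)\quad(x\in S),\qquad\pi_s(*)=\tfrac12,
$$
and define two rate matrices as follows, for distinct $x,y\in S$.

| Jump | Forward rate $R_s$ | Reverse rate $R'_s$ |
|---|---|---|
| $x\to y$ | $Q_s(y,x)$ | $\bar Q_s(y,x)$ |
| $x\to *$ | $g_s^-(x)$ | $g_s^+(x)$ |
| $*\to x$ | $g_s^+(x)\rho_s(x)$ | $g_s^-(x)\rho_s(x)$ |

**Proposition 4.1.** *The two columns describe the same process: $\overrightarrow{\mathbb P}^{\pi_0,R}=\overleftarrow{\mathbb P}^{\pi_t,R'}$.*

A path in $S$ thus survives with probability $e^{-\int g^-}$ going forward and $e^{-\int g^+}$ going backward. The ratio of these probabilities is the weight, which gives the result.

**Theorem 4.2** (Holderrieth et al., 2025, Theorem 5.2). *Let $X$ be the CTMC with rates $Q$ and $X_0\sim\rho_0$.*

*(a) For every $t\in[0,1]$, the laws $\overleftarrow{\mathbb P}^{\rho_t,\bar Q}$ and $\overrightarrow{\mathbb P}^{\rho_0,Q}$ on $[0,t]$ are mutually absolutely continuous, and*
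$$
\log\frac{\mathrm d\overleftarrow{\mathbb P}^{\rho_t,\bar Q}}{\mathrm d\overrightarrow{\mathbb P}^{\rho_0,Q}}(\mathbf X)=A_t+F_t-F_0 .
$$

*(b) For every $t\in[0,1]$ and $f:S\to\mathbb R$,*
$$
\mathbb E_{x\sim\rho_t}[f(x)]=\frac{\mathbb E[e^{A_t}f(X_t)]}{\mathbb E[e^{A_t}]}.
$$

*(c) $\operatorname{Var}(A_t)=0$ for all $t\in[0,1]$ if and only if $X_t\sim\rho_t$ for all $t\in[0,1]$.*

Appendices C and D contain the proofs. They never divide by a rate, and absolute continuity comes out as a conclusion. The one-way rate matrices used by LEAPS, which have many zero entries, therefore need no separate treatment.

## 5. Related Work

**Likelihood ratios of paths.** Holderrieth et al. (2025) first obtain a general forward–backward Radon–Nikodym derivative as a limit of likelihood ratios on time grids. They then expand $U_t(X_t)-U_0(X_0)$ into an integral and a sum over jumps, and cancel the jump terms. Ou et al. (2025, Appendix D.1) also argue through this derivative. Verley & Lacoste (2012) make the same kind of cancellation for a related dual dynamics, starting from the joint density of jump times and states. Our proof needs neither the likelihood formula nor the expansion.

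**Weighted evolution equations.** To our knowledge, the closest earlier statement of part (a) is equation (25) of Liu et al. (2009), with their $\mathbf A=0$ and $\mathbf f=\rho$. They represent the solution of a weighted backward equation by the Feynman–Kac formula, transform that equation into the reversed master equation, and iterate over time points to reach path functionals. Hasan et al. (2026) prove a discrete Feynman–Kac formula, which yields part (b), through a Lie–Trotter product. He et al. (2026) treat general state spaces and connect the identity to generalized Doob transforms. Lemma 3.2 is the elementary killing picture that underlies Feynman–Kac weights. However, we never derive or transform an equation for a weighted expectation, and the identity for whole paths appears in one step.

**Birth, death and regeneration.** Our ingredients have precedents. Poisson clocks are textbook material (Norris, 1997). Time reversal of killed processes and processes with random birth and death times are classical (Nagasawa, 1964; Kuznetsov, 1973). The exchange of arrivals and departures under reversal is a standard tool for queueing networks (Kelly, 1979). Brockwell & Kadane (2005) add an artificial state to an MCMC sampler. The construction closest to ours is the minimal regeneration of Wang et al. (2021, Section 5.1), which uses the positive and negative parts of a stationarity residual to make a fixed target invariant. The reservoir is a time-dependent version of that idea. What we add is its use, in both directions of time, to prove Theorem 4.2. We are not aware of an earlier proof along these lines.

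## 6. Discussion

We reduced the LEAPS theorem to the case in which the prescribed marginals are exact. Beyond the definition of the path laws, the proof uses Bayes' rule, the probability that a Poisson clock stays silent, and one check of the KFE. The construction also gives the residual $g$, whose square LEAPS minimizes in training, a direct meaning. Its negative and positive parts are the rates at which walkers leave for the reservoir in forward and in reverse time. A transport is exact precisely when the reservoir exchanges no walkers with $S$.

## A. Proof of Lemma 3.1

Call the chain $\mathbf Y$. The Markov property says that past and future are independent given the present, so it also holds in reverse time. For $y\ne x$, Bayes' rule and (1) give
$$
\mathbb P[Y_{s-h}=y\mid Y_s=x]=\frac{\pi_{s-h}(y)}{\pi_s(x)}\big(hR_{s-h}(x,y)+o(h)\big)=hR'_s(y,x)+o(h).
$$
The error is uniform because $R$ and $\pi$ are uniformly continuous and $\pi$ is bounded away from zero. The case $y=x$ follows since probabilities sum to one. ∎

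## B. Proof of Lemma 3.2

Build $\mathbf Y$ from Poisson clocks. The event $\mathbf Y\in B$ requires $Y_0\in S$, which has probability $\frac12$, and we condition on this. Let $\mathbf X$ start at $Y_0$ and obey only the clocks between states of $S$, so that $\mathbf X\sim\overrightarrow{\mathbb P}^{\mu,Q}$.

The path $\mathbf Y$ stays in $S$ exactly when, for each $x$, the clock $x\to*$ is silent on $I_x=\{s\le t:X_s=x\}$. In that case $\mathbf Y=\mathbf X$. These clocks are independent of each other and of $\mathbf X$. Given $\mathbf X$, they are therefore all silent with probability
$$
\prod_{x\in S}e^{-\int_{I_x}k_s(x)\,\mathrm ds}=e^{-\int_0^tk_s(X_s)\,\mathrm ds}.
$$
Integrating over $\mathbf X\in B$ proves the claim. For a reverse-time chain, read the clocks from $t$ down to $0$. ∎

## C. Proof of Proposition 4.1

For $x\in S$, equation (2) gives
$$
2(R_s\pi_s)(x)=(Q_s\rho_s)(x)-g_s^-(x)\rho_s(x)+g_s^+(x)\rho_s(x)=\partial_s\rho_s(x)=2\,\partial_s\pi_s(x).
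$$
The vectors $R_s\pi_s$ and $\partial_s\pi_s$ both sum to zero, so they also agree at $*$. Thus $\pi_s$ solves the KFE for $R$, and it is the marginal of the chain started from $\pi_0$. Lemma 3.1 now applies, and its reversed rates are the last column of the table. ∎

## D. Proof of Theorem 4.2

**(a)** Let $\mathbf Y$ be the process of Proposition 4.1, and let $B$ be a measurable set of $S$-valued paths on $[0,t]$. Applying Lemma 3.2 once in each direction of time gives
$$
\int_Be^{-\int_0^tg_s^-(X_s)\,\mathrm ds}\,\mathrm d\overrightarrow{\mathbb P}^{\rho_0,Q}
\;=\;2\,\mathbb P[\mathbf Y\in B]\;=\;
\int_Be^{-\int_0^tg_s^+(X_s)\,\mathrm ds}\,\mathrm d\overleftarrow{\mathbb P}^{\rho_t,\bar Q}.
$$
As $B$ is arbitrary, this is an equality of measures. Multiply both by the bounded function $e^{\int_0^tg_s^+(X_s)\,\mathrm ds}$ and use (2):
$$
e^{A_t+F_t-F_0}\,\mathrm d\overrightarrow{\mathbb P}^{\rho_0,Q}=\mathrm d\overleftarrow{\mathbb P}^{\rho_t,\bar Q}.\tag{3}
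$$
The density is strictly positive, so the two laws have the same null sets.

**(b)** Integrating $f(X_t)$ against (3) gives $e^{F_t-F_0}\,\mathbb E[e^{A_t}f(X_t)]=\mathbb E_{x\sim\rho_t}[f(x)]$. Divide this by the same identity for $f=1$.

**(c)** If $\operatorname{Var}(A_t)=0$, then $e^{A_t}$ is almost surely constant and cancels in (b), so $X_t\sim\rho_t$. Conversely, if $X_t\sim\rho_t$ for all $t$, then $\rho$ solves the KFE for $Q$. Since $\rho>0$, equation (2) gives $g=0$, and $A_t=F_0-F_t$ is deterministic. ∎

## E. Rates That Are Only Integrable

This extension is not needed above. Suppose the entries of $Q$ are Borel and integrable in time. Choose an integrable $\lambda_u$ that bounds all rates in the table, and put $\ell=\int_r^s\lambda_u\,\mathrm du$ for $r<s$. Replace (1) by
$$
\mathbb P[X_s=y\mid X_r=x]=\mathbf 1_{x=y}+\int_r^sQ_u(y,x)\,\mathrm du+O(\ell^2),\tag{4}
$$
which the clock construction satisfies. Three steps change.

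1. *Uniqueness.* By (4), the marginals vary by $O(\ell)$ on $[r,s]$, so $q_s-q_r=\int_r^sQ_uq_u\,\mathrm du+O(\ell^2)$. Summing over partitions with mesh tending to zero gives the KFE in integral form. Its solution is unique by Grönwall's inequality.
2. *Reversal.* For $u\in[r,s]$ we have $\pi_r(y)/\pi_s(x)=\pi_u(y)/\pi_u(x)+O(\ell)$. Bayes' rule therefore gives the reverse-time form of (4) with rates $R'$.
3. *Part (c).* The KFE now gives $g_s=0$ for almost every $s$, which still implies $A_t=F_0-F_t$.

All other steps are unchanged, so Theorem 4.2 holds for integrable rates.
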